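# Risk-Averse Inexact Oracles of Prescribed Accuracy: Correcting Scenario Clustering with Few Second-Stage Solves

Claude

*Autonomous unpublished manuscript*

Scenario clustering gives inexpensive cuts for two-stage risk-averse problems, but its error limits the accuracy of the bundle method. This paper develops a randomized oracle that reduces the error to a prescribed fraction. It takes one affine approximation per scenario, and solves a sample of the convex second-stage problems. For conditional value-at-risk at level $\alpha$ and $n$ first-stage variables, the oracle errors fall to at most $\epsilon\le1/2$ times the scenario-wise error bound, with probability $1-\beta$, after
$$O\Big(\frac{n}{\alpha\epsilon^2}\log\frac n\beta+\frac{n^2}{\alpha\epsilon}\log\frac{n}{\alpha\epsilon}\Big)$$
solves. This bound does not involve the number of scenarios, the size of the second stage, a Lipschitz constant, or a diameter. If the given approximations are minorants, the output is a minorant as well. For oracles that learn about scenarios only through these approximations and through solves, the first term is optimal when the scenario set is large and $\epsilon,\beta$ are small. We also obtain bounds for all law-invariant coherent risk measures and, in terms of the size of the risk envelope, for arbitrary coherent risk measures.

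*Key words*: risk-averse optimization, stochastic programming, inexact oracle, proximal bundle method, oracle complexity

## 1. Introduction

This paper asks how many second-stage problems must be solved to obtain an accurate cut in risk-averse stochastic optimization. The question arises in contingency planning, where rare disruptions call for large scenario sets and each scenario requires a network flow computation. Let $\Omega$ consist of $N$ scenarios with probabilities $p_\omega$, and consider
$$\min_{z\in\mathcal X}\ \varphi(z):=c^\top z+\phi(z),\qquad \phi(z):=\rho(\mathcal Q(z,\cdot)).\tag{1}$$
Here $\mathcal X\subseteq\mathbb R^n$, the risk measure $\rho$ is coherent, and the second-stage value $\mathcal Q(\cdot,\omega)$ is finite and convex.

At a trial point $x$, the inexact proximal bundle method of Kiwiel (2006) needs estimates with
$$\widetilde\varphi_x\in[\varphi(x)-\epsilon_1,\ \varphi(x)+\epsilon_2],\qquad \widetilde g_x\in\partial_{\epsilon_1+\epsilon_2}\varphi(x),\tag{2}$$
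where $g\in\partial_\epsilon\varphi(x)$ means that $\varphi(z)\ge\varphi(x)+g^\top(z-x)-\epsilon$ on $\mathcal X$. Oliveira et al. (2011) obtain such estimates for risk-neutral linear problems by clustering nearly collinear scenarios. Moazeni and Collado (2021, Theorem 4.1) extend the construction to coherent risk measures. Under fixed recourse and assumptions on the second-stage dual, they prove (2) with $\epsilon_1=\epsilon_2=\epsilon^*$, a bound on the error in any single scenario. Their theorem does not relate $\epsilon^*$ to the number of solves. With random second-stage costs, $\epsilon^*$ need not even vanish with the collinearity tolerance.

Oracles with on-demand accuracy (de Oliveira and Sagastizábal 2014, Wolf et al. 2014), their risk-averse versions (Fábián et al. 2015), and adaptive partitions (Song and Luedtke 2015) reach any accuracy. However, they may solve all $N$ problems at a trial point. Bertsimas et al. (2024) obtain valid cuts for network design by averaging sampled dual solutions. Valid inexact cuts and sampled cuts in the multistage setting are discussed in Leclère (2026).

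Averaging sampled cuts, as in Bertsimas and Li (2021), needs a number of solves independent of $N$, but the error scales with the slopes and the diameter of $\mathcal X$. For example, let $\mathcal X=[-1,1]$ and $x=0$. Suppose that half of the scenarios cost $[1+Gz]_+$ and the others cost nothing. The zero function is then a minorant with error at most 1 at $x$. If a fraction $\widehat p>1/2$ of the sample is costly, the averaged cut exceeds the expected cost at $z=1$ by $(\widehat p-1/2)(1+G)$, which is unbounded in $G$. To our knowledge, no earlier oracle reduces the error of given cuts by a prescribed factor with a number of solves that is independent of both $N$ and the slopes.

Our contributions are the following.

- We construct such a randomized oracle for conditional value-at-risk (CVaR), expectation, and mean-upper semideviation, the three risk measures used by Moazeni and Collado. Applied to their cuts, it replaces $(\epsilon^*,\epsilon^*)$ in (2) by $(2\epsilon\epsilon^*,\epsilon\epsilon^*)$ for any chosen $\epsilon\in(0,1/2]$, with high probability.
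- We give bounds for every law-invariant coherent risk measure, and for every coherent risk measure in terms of its envelope. The correction needs no fixed recourse, no special dual structure, and no compactness of $\mathcal X$.
- In a black-box model with many scenarios, we show that the leading term for CVaR is optimal in $n,\alpha,\epsilon$ and $\beta$, for small $\epsilon$ and $\beta$. In the same model, randomization and some restriction on $\rho$ are both necessary.

The main tool is an estimator whose output is *exactly* a mean over all scenarios with slightly reduced weights, so that it lies in the zonoid of the distribution (see Koshevoy and Mosler 1997). Its normalization draws on M-estimators of scatter (Kent and Tyler 1991), leverage-reducing weights (Cohen et al. 2015), and iterated truncation (Ostrovskii and Rudi 2019). Dutta and Dutta (2026) also normalize vectors and then cancel a sampling error by a linear change of weights. They know the population and adjust weights on the sample, whereas we adjust weights on an unobserved population.

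Sections 2 and 3 describe the setting. Section 4 presents the oracle and the main theorem, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Coherent Risk Measures and Scenario Cuts

We use standard representations from Shapiro et al. (2014, Chapter 6). A coherent risk measure satisfies $\rho(Z)=\max_{\mu\in\mathfrak A_\rho}\mathbb E[\mu Z]$, where the envelope $\mathfrak A_\rho$ is a compact convex set of probability densities. For $\alpha\in(0,1]$,
$$\alpha\,\mathrm{CVaR}_\alpha(Z)=\min_s\{\alpha s+\mathbb E[Z-s]_+\}=\max\{\mathbb E[\mu Z]:0\le\mu\le1,\ \mathbb E\mu=\alpha\}.\tag{3}$$
The level $\alpha=1$ gives the expectation. We call $\rho$ *law invariant* if it has the form of Kusuoka (2001),
$$\rho(Z)=\sup_{\nu\in\mathcal M}\int\mathrm{CVaR}_\alpha(Z)\,\nu(d\alpha),\tag{4}$$
for a set $\mathcal M$ of probability measures on $(0,1]$. In that case we define
$$\theta_\rho(\kappa,\delta):=\sup_{\nu\in\mathcal M}\int\min\Big\{1,\ \sqrt{\frac\kappa\alpha}+\frac\delta\alpha\Big\}\,\nu(d\alpha).\tag{5}$$
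For $\lambda\in[0,1]$, the mean-upper semideviation is $\mathrm{MUSD}_\lambda(Z)=\mathbb EZ+\lambda\mathbb E[Z-\mathbb EZ]_+$. It has the form (4) with the measures that put mass $\lambda\alpha$ at some level $\alpha$ and the remaining mass at 1.

Fix $x\in\mathcal X$. We make two assumptions.

**[A]** A *solve* of scenario $\omega$ returns a fixed affine function $A_\omega$ with $A_\omega(x)=\mathcal Q(x,\omega)$ and $A_\omega\le\mathcal Q(\cdot,\omega)$ on $\mathcal X$.

**[B]** For every $\omega$, an affine *coarse cut* $L_\omega$ is known. There are constants $\Delta_1,\Delta_2\ge0$, possibly unknown, such that for all $\omega$,
$$L_\omega(x)\ge\mathcal Q(x,\omega)-\Delta_1,\qquad L_\omega\le\mathcal Q(\cdot,\omega)+\Delta_2\ \text{ on }\mathcal X.$$

We write $\Delta:=\Delta_1+\Delta_2$. Any subgradient, such as one obtained from an optimal dual solution, provides $A_\omega$. Inequalities (34) and (41) of Moazeni and Collado (2021) state that their clustering cuts satisfy [B] with $\Delta_1=\Delta_2=\epsilon^*$. Exact cuts stored from earlier trial points satisfy [B] with $\Delta_2=0$. So does $L_\omega=0$ when costs are nonnegative, with $\Delta_1=\max_\omega\mathcal Q(x,\omega)$.

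## 3. Oracle Errors in the Proximal Bundle Method

**Definition 3.1** *An affine function $\mathcal C$ is a cut with factor $\theta$ if*
$$\mathcal C(x)\ge\phi(x)-\theta\Delta,\qquad \mathcal C\le\phi+\theta\Delta_2\ \text{ on }\mathcal X.\tag{6}$$

Given such a cut, set $\widetilde\varphi_x:=c^\top x+\mathcal C(x)$ and $\widetilde g_x:=c+\nabla\mathcal C$. For $z\in\mathcal X$,
$$\varphi(z)\ge\widetilde\varphi_x+\widetilde g_x^\top(z-x)-\theta\Delta_2\ge\varphi(x)+\widetilde g_x^\top(z-x)-\theta\Delta-\theta\Delta_2.$$
Thus (2) holds with $\epsilon_1=\theta\Delta$ and $\epsilon_2=\theta\Delta_2$. If $\Delta_2=0$, the cut is a minorant on all of $\mathcal X$. Such cuts give lower bounds for (1) even under integrality constraints.

Suppose that $\mathcal X$ is closed and convex and that (2) holds at every call. With zero stopping tolerance, the last prox center of the bundle method, or each cluster point of its prox centers, is $2(\epsilon_1+\epsilon_2)$-optimal (Kiwiel 2006, Oliveira et al. 2011, Theorem 9). If the $k$th call fails with conditional probability at most $\beta/(2k^2)$, then all calls succeed with probability at least $1-\beta$. Correcting the clustering cuts to factor $\theta$ therefore turns the guarantee $4\epsilon^*$ into $6\theta\epsilon^*$.

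## 4. Risk-Averse Corrected Oracle

Sort the scenarios by decreasing $L_\omega(x)$, and identify them with consecutive subintervals of $(0,1]$ of lengths $p_\omega$. For $u\in(0,1]$, let $L_u$ and $A_u$ be the cuts of the corresponding scenario, and put $\ell_u:=L_u(x)$ and $Z_u:=A_u(x)$. Thus $\ell$ is nonincreasing. Integrals without a stated measure are taken with respect to $du$, and $|S|$ denotes length. Affine functions are regarded as vectors in $\mathbb R^{n+1}$.

For $\mathrm{CVaR}_\alpha$, the coarse cuts select the tail $(0,\alpha]$. Algorithm 1 moves weight from this tail to an estimate of the true tail, and replaces most coarse cuts by exact ones. It treats a short band of levels at once.

**Algorithm 1** Corrected Cuts for a Band of Levels

*Inputs:* $\beta$ and numbers $0<\kappa\le\delta\le a\le a'\le\min\{a+\delta,1\}$, with $\beta,\delta\le1/2$.

Step 1: *(Tail estimate)* Order $(0,1]$ by decreasing $Z_u$, breaking ties by increasing $u$. Solve $B_0:=\lceil4\kappa^{-1}\log(2/\beta)\rceil$ independent uniform points, and let $\widehat u$ be the $\lceil aB_0\rceil$th of them in this order. Let $T$ be the set of points that come no later than $\widehat u$. Define
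$$S_{\rm keep}:=(0,a]\cap T,\qquad S_{\rm in}:=(a',1]\cap T,\qquad S_{\rm out}:=(0,a]\setminus T.$$

Step 2: *(Reweighting)* One solve evaluates
$$V_u:=\big(\mathbf 1_{S_{\rm keep}}(u)(A_u-L_u),\ \mathbf 1_{S_{\rm in}}(u)(A_u,1),\ \mathbf 1_{S_{\rm out}}(u)(L_u,1)\big)\in\mathbb R^{3n+5}.$$
Apply Algorithm 2 below to $V$, and write its output as $(D_{\rm keep},(D_{\rm in},m_{\rm in}),(D_{\rm out},m_{\rm out}))$.

Step 3: *(Mass balance)* Let $m:=\min\{m_{\rm in},m_{\rm out}\}$. With the convention $0/0=0$, return for each $\alpha\in[a,a']$
$$\mathcal C_\alpha:=\frac1\alpha\Big(\int_0^\alpha L+D_{\rm keep}+\frac m{m_{\rm in}}D_{\rm in}-\frac m{m_{\rm out}}D_{\rm out}\Big).$$

The number of solves is expressed through
$$K_n(\kappa,\delta,\beta):=\frac n\kappa\log\frac n\beta+\frac n\delta\min\Big\{n\log\frac n\delta,\ \log^2\frac{nN}{\delta\beta}\Big\}.$$
All constants implied by $O(\cdot)$ are absolute.

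**Theorem 4.1** *Suppose that* [A] *and* [B] *hold at $x$, and let $\beta\in(0,1/2]$. In each case below, a randomized oracle that does not know $\Delta_1$ or $\Delta_2$ returns a cut with factor $\theta$ with probability at least $1-\beta$. Its outputs then satisfy* (2) *with $\epsilon_1=\theta\Delta$ and $\epsilon_2=\theta\Delta_2$.*

*(a) Let $\rho$ have the form* (4)*, and let $0<\kappa\le\delta\le1/2$. Then $\theta=\theta_\rho(\kappa,\delta)$ is attained with $O(K_n(\kappa,\delta,\beta\delta))$ solves. If $\rho=\mathrm{CVaR}_\alpha$, then $O(K_n(\kappa,\delta,\beta))$ solves suffice.*

*(b) Let $\rho$ be any coherent risk measure, and let $\epsilon\in(0,1/2]$. Let $b$ bound the densities in $\mathfrak A_\rho$, and let $\mathfrak A_\rho$ be covered by $\mathcal N$ nonempty closed subsets of $\mathcal L_1$-diameter at most $\epsilon/4$. Then $\theta=\epsilon$ is attained with*
$$O\big(b\,\epsilon^{-2}\log(\mathcal N/\beta)+K_n(\epsilon^2,\epsilon,\beta)\big)$$
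*solves.*

We prove the theorem in subsection 4.3.

### 4.1. Scenario Reweighting

Let $V:(0,1]\to\mathbb R^d$ be constant on each cell of a known partition into at most $N$ intervals. Cell $i$ has length $q_i$ and value $v_i$. Fix $0<\kappa\le\delta\le1/2$ and $\beta\le1/2$, and put $\gamma:=\delta/(18d)$. For a positive semidefinite matrix $M$, define
$$t_M(v):=\min_y\{(1-y^\top v)^2+y^\top My\},\qquad F(M):=\int t_M(V)VV^\top.$$
We have $t_M(v)=1/(1+v^\top M^+v)$ if $v$ is in the range of $M$, and $t_M(v)=0$ otherwise. The formula as a minimum shows that $t_M(v)$ is concave, nondecreasing, and upper semicontinuous in $M$. Hence $F$ is concave and nondecreasing in the semidefinite order. By the Cauchy–Schwarz inequality,
$$t_M(v)\,vv^\top\preceq(1-t_M(v))\,M.\tag{7}$$

For a set $\mathcal I$ of cells, let $R:=\gamma^2\sum_{i\in\mathcal I}q_i^2v_iv_i^\top$. We call the pair $(M,\mathcal I)$ *balanced* if
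$$F(M)+R\succeq\gamma M,\qquad \int(1-t_M(V))\le16\gamma d.\tag{8}$$

**Lemma 4.2** *With probability at least $1-2\beta$, a balanced pair can be computed from the values of $V$ at*
$$O\Big(\frac1\gamma\min\Big\{d\log\frac1\gamma+\log\frac1\beta,\ \log^2\frac{Nd}{\gamma\beta}\Big\}\Big)$$
*independent uniform points. The set $\mathcal I$ contains only sampled cells.*

The proof is in Appendix A.

**Algorithm 2** Reweighted Mean

Step 1: *(Normalization)* Compute $(M,\mathcal I)$ by Lemma 4.2, and write $t:=t_M(V)$.

Step 2: *(Shrinkage)* Set $\Lambda:=\log(6d^{3/2}/\beta)$, $B:=\lceil1152\,d\Lambda/\kappa\rceil$ and $\sigma:=\sqrt{\Lambda/B}$. Define
$$Y:=\sqrt t\,V,\qquad r:=4\sigma\sqrt{(1-t)/\gamma}.$$

Step 3: *(Estimate)* Draw fresh independent uniform points $u_1,\dots,u_B$, and return
$$\widehat v:=\frac{1-2\gamma}B\sum_{j=1}^B(1-r_{u_j})Y_{u_j}+\gamma\sum_{i\in\mathcal I}q_iv_i.$$

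**Proposition 4.3** *Algorithm 2 evaluates $V$ at $O(K_d(\kappa,\delta,\beta))$ points. With probability at least $1-3\beta$, there is a measurable $W:(0,1]\to[0,1]$ such that*
$$\widehat v=\int WV,\qquad \int_S(1-W)\le\sqrt{\kappa|S|}+\delta\quad\text{for every measurable }S.\tag{9}$$

**Proof.** The count follows from Lemma 4.2 and $\kappa\le\delta$. Condition on a balanced pair. Since $\sigma^2\le\kappa/(1152d)\le\gamma/64$, we have $r\le1/2$.

Let $\Sigma:=F(M)+R=\int YY^\top+R$. The values of $Y$ and the vectors $v_i$, $i\in\mathcal I$, lie in the range of $\Sigma$. We work in that space, in coordinates for which $\Sigma=I$. By (7) and (8), $YY^\top\preceq(1-t)I/\gamma$. Therefore
$$\|Y\|\le\gamma^{-1/2},\qquad 4\sigma\|Y\|\le r,\qquad \int\|Y\|^2\le d.$$

**Part 1:** *The sampling error.* Let
$$\xi:=\frac1B\sum_j(1-r_{u_j})Y_{u_j}-\int(1-r)Y.$$
For a unit vector $y$, the variable $(1-r)\langle y,Y\rangle$ has variance at most 1 and differs from its mean by at most $2/\sqrt\gamma$. Bernstein's inequality gives, for each fixed $y$,
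$$\Pr\big(|\langle y,\xi\rangle|>2\sigma\|y\|\big)\le2\exp\Big(-\frac{2\Lambda}{1+4\sigma/(3\sqrt\gamma)}\Big)\le2e^{-\Lambda}.\tag{10}$$
Define
$$\mathcal B:=\{u:|\langle Y_u,\xi\rangle|>2\sigma\|Y_u\|\},\qquad G:=\int_{\mathcal B}YY^\top.$$
By (10), $\mathbb E\operatorname{tr}G\le2de^{-\Lambda}$. We apply Markov's inequality to $\operatorname{tr}G$, and (10) to each coordinate vector. Except with probability $(4d^{3/2}+2d)e^{-\Lambda}\le\beta$,
$$\operatorname{tr}G\le\frac1{2\sqrt d},\qquad \|\xi\|\le2\sigma\sqrt d.$$
Assume that both inequalities hold.

**Part 2:** *Absorbing the error into the weights.* Let $\zeta:=(I-G)^{-1}\xi$. Then $\|\zeta\|\le4\sigma\sqrt d\le1$ and $\|\zeta-\xi\|=\|G\zeta\|\le2\sigma$. Put
$$h:=\mathbf 1_{\mathcal B^c}\langle Y,\zeta\rangle,\qquad k_i:=\langle\gamma q_iv_i,\zeta\rangle\quad(i\in\mathcal I).$$
The definition of $\mathcal B$ gives $|h|\le4\sigma\|Y\|\le r$. Since $R\preceq I$, we also have $|k_i|\le1$. Moreover,
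$$\int hY+\gamma\sum_{i\in\mathcal I}k_iq_iv_i=(F(M)-G)\zeta+R\zeta=(I-G)\zeta=\xi.$$
Substituting this expression for $\xi$ into $\widehat v$ yields $\widehat v=\int WV$, where
$$W:=(1-2\gamma)(1-r+h)\sqrt t+\gamma\sum_{i\in\mathcal I}\big(1+(1-2\gamma)k_i\big)\mathbf 1_{\text{cell }i}.$$
The first term lies in $[0,1-2\gamma]$ and the second lies in $[0,2\gamma]$. Thus $0\le W\le1$.

Finally, $1-W\le2\gamma+2r+(1-t)$, and (8) gives $\int4r^2\le1024\sigma^2d\le\kappa$. By the Cauchy–Schwarz inequality,
$$\int_S(1-W)\le\sqrt{\kappa|S|}+2\gamma+16\gamma d\le\sqrt{\kappa|S|}+\delta.\qquad\square$$

### 4.2. The Cases of CVaR and Mean-Upper Semideviation

Let $\epsilon\in(0,1/2]$. For $\mathrm{CVaR}_\alpha$, choose $\kappa=\alpha\epsilon^2/4$ and $\delta=\alpha\epsilon/2$. Theorem 4.1(a) gives factor $\epsilon$ with
$$O\Big(\frac n{\alpha\epsilon^2}\log\frac n\beta+\frac n{\alpha\epsilon}\min\Big\{n\log\frac n{\alpha\epsilon},\ \log^2\frac{nN}{\alpha\epsilon\beta}\Big\}\Big)\tag{11}$$
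solves. The first entry of the minimum makes the bound independent of $N$. The second makes it linear in $n$ up to logarithms.

For $\mathrm{MUSD}_\lambda$, the representation in Section 2 gives $\theta_\rho(\kappa,\delta)\le2(\sqrt\kappa+\delta)$. Choosing $\kappa=\epsilon^2/16$ and $\delta=\epsilon/4$ gives factor $\epsilon$. The cost is (11) with $\alpha=1$ and with $\beta\epsilon$ in place of $\beta$.

### 4.3. Proof of Theorem 4.1

**Lemma 4.4** *Algorithm 1 makes $O(K_n(\kappa,\delta,\beta))$ solves. With probability at least $1-4\beta$, for every $\alpha\in[a,a']$ the function $\mathcal C_\alpha$ is a cut for $\mathrm{CVaR}_\alpha$ with factor $6\sqrt{\kappa/\alpha}+4\delta/\alpha$.*

**Proof.** The length $|T|$ is distributed as the $\lceil aB_0\rceil$th smallest of $B_0$ uniform variables. Since $\kappa\le a$, Chernoff's bounds give
$$\big||T|-a\big|\le\sqrt{a\kappa}\le a,$$
except with probability $2e^{-B_0\kappa/4}\le\beta$. The function $V$ is constant on the at most $N+3$ cells obtained by cutting the scenario intervals at $a$, $a'$ and $\widehat u$. Proposition 4.3, applied conditionally on Step 1, gives the count of solves. Except with probability $3\beta$, it also gives a function $W$ satisfying (9). Assume that both events hold.

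**Part 1:** *The weights behind $\mathcal C_\alpha$.* The set $S:=S_{\rm keep}\cup S_{\rm in}\cup S_{\rm out}$ has length at most $a+|T|\le3a$. Also, $|S_{\rm in}|-|S_{\rm out}|=|T|-a-|T\cap(a,a']|$. Hence
$$\int_S(1-W)\le e_1:=\sqrt{3a\kappa}+\delta,\qquad \big||S_{\rm in}|-|S_{\rm out}|\big|\le e_2:=\sqrt{a\kappa}+\delta.$$
Since $m_{\rm in}=\int_{S_{\rm in}}W$ and $m_{\rm out}=\int_{S_{\rm out}}W$, it follows that $|m_{\rm in}-m_{\rm out}|\le e_1+e_2$.

Let $w$ equal $W$ on $S_{\rm keep}$, $Wm/m_{\rm in}$ on $S_{\rm in}$, $Wm/m_{\rm out}$ on $S_{\rm out}$, and zero elsewhere. Then
$$\int_{(0,a']\cup T}(1-w)\le e_1+|m_{\rm in}-m_{\rm out}|+\delta\le6\sqrt{\alpha\kappa}+4\delta.\tag{12}$$
Put $\mu^A:=w\mathbf 1_T$ and $\mu^L:=(1-w)\mathbf 1_{(0,\alpha]}$. The function $w$ has mass $m$ on each of $S_{\rm in}$ and $S_{\rm out}$, so Step 3 gives
$$\alpha\mathcal C_\alpha=\int(\mu^AA+\mu^LL),\qquad 0\le\mu^A+\mu^L\le1,\qquad \int(\mu^A+\mu^L)=\alpha.\tag{13}$$

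**Part 2:** *The upper bound on $\mathcal X$.* By [A], [B], (3) and (13),
$$\alpha\mathcal C_\alpha(z)\le\alpha\,\mathrm{CVaR}_\alpha(\mathcal Q(z,\cdot))+\Delta_2\int\mu^L,\qquad z\in\mathcal X.$$
Together with (12), this is the second inequality in (6).

**Part 3:** *The lower bound at $x$.* Let $\ell':=\ell-\Delta_2$, so that $\ell'\le Z\le\ell'+\Delta$. Write $s_0:=\ell'_\alpha$ and $\widehat Z:=Z_{\widehat u}$, and let $s$ be the point of $[s_0,s_0+\Delta]$ closest to $\widehat Z$. By (3) and (13),
$$\alpha\,\mathrm{CVaR}_\alpha(Z)-\alpha\mathcal C_\alpha(x)\le\int\big(wE_1+(1-w)E_2\big),\tag{14}$$
where
$$E_1:=[Z-s]_+-\mathbf 1_T(Z-s),\qquad E_2:=[Z-s]_+-\mathbf 1_{(0,\alpha]}(\ell'-s).$$

We claim that $wE_1=0$. If $s=\widehat Z$, then $E_1=0$ by the definition of $T$. If $\widehat Z>s_0+\Delta$, then $S_{\rm in}$ is empty, because $Z\le s_0+\Delta$ on $(\alpha,1]$. If $\widehat Z<s_0$, then $S_{\rm out}$ is empty, because $Z\ge s_0$ on $(0,\alpha]$. In these last two cases $m=0$, so $w$ vanishes outside $S_{\rm keep}$. On $S_{\rm keep}$ we have $Z\ge\max\{\widehat Z,s_0\}\ge s$, and hence $E_1=0$. This proves the claim.

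On $(0,\alpha]$, we have $E_2=\max\{Z-\ell',s-\ell'\}\le\Delta$. On $(\alpha,1]$, we have $E_2=[Z-s]_+\le\Delta$. Outside $(0,\alpha]\cup T$, we have $Z\le\min\{\widehat Z,s_0+\Delta\}\le s$, so $E_2=0$. By (12), the right side of (14) is at most $\Delta(6\sqrt{\alpha\kappa}+4\delta)$. □

**Proof of Theorem 4.1(a).** Partition $[\delta,1]$ into $J\le8/\delta$ bands of length at most $\delta/8$. Run Algorithm 1 on each band with parameters $(\kappa/144,\ \delta/8,\ \beta/(4J))$. The sample sizes do not depend on the band, so all bands can use the same sample points. The total number of solves is therefore $O(K_n(\kappa,\delta,\beta\delta))$.

By a union bound, with probability at least $1-\beta$ every $\mathcal C_\alpha$ with $\alpha\ge\delta$ has factor
$$\tfrac12\big(\sqrt{\kappa/\alpha}+\delta/\alpha\big)\le\min\{1,\sqrt{\kappa/\alpha}+\delta/\alpha\}.$$
For $\alpha<\delta$, this minimum equals 1. There we use $\mathcal C_\alpha:=\alpha^{-1}\int_0^\alpha L$. It has factor 1 by [B] and (3), since $\mathcal C_\alpha(x)=\mathrm{CVaR}_\alpha(\ell)$.

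The functions $\int\mathcal C_\alpha\,\nu(d\alpha)$, $\nu\in\mathcal M$, form a bounded subset of $\mathbb R^{n+1}$. Return an element $\mathcal C$ of its closure with the largest value at $x$. By (4) and (5), every element of the closure is at most $\phi+\theta_\rho\Delta_2$ on $\mathcal X$. For each $\nu\in\mathcal M$,
$$\mathcal C(x)\ge\int\mathrm{CVaR}_\alpha(Z)\,\nu(d\alpha)-\theta_\rho\Delta.$$
Taking the supremum over $\nu$ gives (6). For a single CVaR, at most one band is needed, so $J=1$. □

**Proof of Theorem 4.1(b).** Let $\mu_i$ maximize $\mathbb E[\mu\ell]$ over the $i$th covering set. Let $\mu^*$ attain $\rho(Z)$, and suppose that it lies in the $i$th set. Since $|Z-\ell|\le\Delta$,
$$\rho(Z)-\mathbb E[\mu_iZ]\le\mathbb E[(\mu^*-\mu_i)(Z-\ell)]\le\epsilon\Delta/4.$$
Each variable $\mu_j(Z-\ell)$ is bounded in absolute value by $b\Delta$ and has second moment at most $b\Delta^2$. By Bernstein's inequality, $O(b\epsilon^{-2}\log(\mathcal N/\beta))$ sampled solves estimate all their means within $\epsilon\Delta/4$, with probability at least $1-\beta/2$.

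Add the known numbers $\mathbb E[\mu_j\ell]$ to these estimates, and let $\widehat\mu$ be the density with the largest total. Then $\mathbb E[\widehat\mu Z]\ge\rho(Z)-3\epsilon\Delta/4$. Now apply part (a) to the expectation under the probabilities $\widehat\mu_\omega p_\omega$, with factor $\epsilon/4$ and failure probability $\beta/2$. Since $\mathbb E[\widehat\mu\,\mathcal Q(z,\cdot)]\le\phi(z)$, the resulting cut satisfies (6) with $\theta=\epsilon$. □

## 5. Lower Bounds from a Contingency Planning Model

In this section an oracle knows $\mathcal X$, $\rho$, the probabilities and the coarse cuts. It obtains further information only by solving scenarios, which it may choose adaptively. We allow a solve to reveal the whole function $\mathcal Q(\cdot,\omega)$. The bounds do not apply to procedures that use other data from unsolved scenarios. All instances below have equally likely scenarios, $c=0$, $\Delta_1=1$ and $\Delta_2=0$.

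### 5.1. Optimality of the Leading Term

**Theorem 5.1** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon,\beta\in(0,c_0]$. Let $\rho=\mathrm{CVaR}_\alpha$, or let $\rho=\mathrm{MUSD}_\lambda$ and $\alpha=1$. Let $N\ge(n/(\alpha\epsilon\beta))^4$ be even. Suppose that, on every such instance, an oracle makes at most $K$ solves and returns an element of $\partial_\epsilon\varphi(x)$ with probability at least $1-\beta$. Then*
$$K\ge c_0\,\frac n{\alpha\epsilon^2}\log\frac n\beta.$$

In this range of parameters, (11) is therefore optimal up to a constant whenever its first term dominates. For fixed $n$ and $\alpha$, that is the case for all sufficiently small $\epsilon$.

**Proof.** We first treat CVaR, and we may assume $K\le n\log(n/\beta)/(\alpha\epsilon^2)$.

**Part 1:** *The instances.* There are $n$ isolated areas, and $z_i$ is the change in the reserve of area $i$. Take $\mathcal X=[-n,n]^n$, $x=0$ and $L_\omega=0$. A scenario of type $(i,1)$ has a unit shortage in area $i$ and costs $[1-z_i]_+$. Scenarios of type $(i,0)$ or type $0$ cost nothing. We let a solve reveal the type, which can only help the oracle.

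Choose multiples $f',f$ of $1/N$ with
$$\frac\alpha{8n}\le f'\le\frac\alpha{4n},\qquad \frac{5\alpha\epsilon}n\le f-f'\le\frac{6\alpha\epsilon}n.$$
For small $c_0$, we have $f\le\alpha/(2n)$. Label each area *high* or *low* by an independent fair coin. The types $(i,1)$ and $(i,0)$ have frequencies $(f,f')$ if $i$ is high, and $(f',f)$ if $i$ is low. The remaining scenarios have type $0$. Assign the types to the scenarios by a uniformly random permutation.

Let $f_i$ be the frequency of type $(i,1)$. Since $\sum_if_i\le\alpha$, we have $\varphi(z)=\alpha^{-1}\sum_if_i[1-z_i]_+$. If $-g\in\partial_\epsilon\varphi(0)$, testing the subgradient inequality on $\{1,-n\}^n$ gives
$$\sum_i\max\{f_i/\alpha-g_i,\ n(g_i-f_i/\alpha)\}\le\epsilon.$$
Consequently, the set $\mathcal H:=\{i:g_i>f'/\alpha+\epsilon/n\}$ contains no low area and omits at most $n/4$ high areas. Call this event *success*.

**Part 2:** *Independent observations.* The oracle sees at most $K$ types drawn without replacement. Their law is within total variation distance $K^2/N\le\beta$ of independent draws. A Poisson number of draws with mean $K':=2K+8\log(1/\beta)$ is at least $K$, except with probability $e^{-K'/8}\le\beta$. Thus some randomized function of the type counts in a Poisson sample succeeds with probability at least $1-3\beta$. Given the labels, these counts are independent Poisson variables.

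Let $\Gamma_i$ be the likelihood ratio of high against low for the two counts of area $i$. The Poisson formula gives $\mathbb E[\Gamma_i\mid i\text{ high}]=e^\chi$, where
$$\chi:=K'(f-f')^2\Big(\frac1f+\frac1{f'}\Big)\le\frac{576K'\alpha\epsilon^2}n.$$

**Part 3:** *Counting errors.* Let $\mathcal G:=\{i:\Gamma_i\le10e^\chi\}$. By Markov's inequality, the expected number of high areas in $\mathcal G$ is at least $0.45n$. This number is at most $n$, so it is at least $0.35n$ with probability at least $0.15$. For $\beta\le1/60$, it follows that
$$\Pr(|\mathcal H\cap\mathcal G|\ge n/10)\ge0.15-3\beta\ge0.1.$$
Given the counts and the internal randomness, the labels are independent. Each $i\in\mathcal G$ is low with conditional probability $1/(1+\Gamma_i)\ge e^{-\chi}/11$. Therefore
$$3\beta\ge0.1\big(1-\exp(-ne^{-\chi}/110)\big),$$
which implies $\chi\ge\log(n/(6600\beta))$. For small $c_0$, the bound on $\chi$ and the definition of $K'$ give the claim.

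For $\mathrm{MUSD}_\lambda$, use the construction with $\alpha=1$ on half of the scenarios. Give the other half the constant cost $3(n+1)$ and exact coarse cuts. On $\mathcal X$, the mean cost separates the two halves. Hence $\varphi(z)$ equals a constant plus $\frac{2-\lambda}4\sum_if_i[1-z_i]_+$. After rescaling, the preceding argument applies with $4\epsilon$ in place of $\epsilon$. □

### 5.2. Deterministic Oracles and Arbitrary Risk Measures

**Proposition 5.2** *(i) A deterministic oracle that always returns a cut with factor $\epsilon<1$ for $\mathrm{CVaR}_\alpha$ needs at least $(1-\alpha\epsilon)N$ solves in the worst case.*

*(ii) For every sufficiently large even $N$, there is a coherent risk measure with densities bounded by 2 for which factor $1/20$, with success probability $2/3$, requires more than $N/20$ solves in the worst case.*

**Proof.** Take $L_\omega=0$ in both parts.

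(i) If all costs are zero, the oracle must return $\mathcal C(x)\le0$. Suppose that it makes $K$ solves on this instance. Changing every unsolved cost to the constant 1 leaves its output unchanged. Hence $\min\{1,(1-K/N)/\alpha\}\le\epsilon$.

(ii) We use the dual-distance argument from property testing (see Ben-Sasson et al. 2005). Write $N=2k$. The binary entropy of $0.1$ is below $0.47$. The Gilbert–Varshamov bound therefore gives, for large $k$, a binary linear code of length $k$, dimension at least $k/2$, and distance greater than $k/10$. Its dual $\mathcal D$ has at most $2^{k/2}$ words, and any $\lfloor k/10\rfloor$ coordinates of a uniform word of $\mathcal D$ are independent fair bits.

Let $\Omega=\{1,\dots,k\}\times\{0,1\}$ and $\rho(Z):=\max_{y\in\mathcal D}k^{-1}\sum_jZ(j,y_j)$. For a hidden word $w$, let scenario $(j,i)$ have the constant cost $\mathbf 1\{i=w_j\}$. If $w$ is uniform on $\mathcal D$, then $\phi=1$. If $w$ is uniform on $\{0,1\}^k$, counting Hamming balls shows that $\phi\le0.9$ with probability at least $1-2^{-0.03k}$. An oracle with at most $k/10$ solves has the same output distribution in both cases. It therefore cannot satisfy (6) with factor $1/20$ and probability $2/3$ for every $w$. □

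In particular, the covering term in Theorem 4.1(b) cannot be omitted.

## 6. Conclusion

For CVaR and mean-upper semideviation, the error of a clustering oracle can be reduced by any prescribed factor, with high probability, using a number of solves that is bounded independently of the number of scenarios. The correction preserves the validity of lower cuts. In the black-box model, its leading cost is optimal for CVaR, and optimal for the semideviation up to replacing $\log(n/\beta)$ by $\log(n/(\beta\epsilon))$.

Our bounds count second-stage solves only. The oracle still processes all $N$ coarse cuts, and we have neither optimized the constants nor tested it numerically. We do not know whether the second term in (11) is necessary, or what the exact cost is for other law-invariant risk measures.

## Appendix A: Proof of Lemma 4.2

**Lemma A.1** *For every finitely supported random vector $V\in\mathbb R^d$ and every $\gamma'>0$, there is $M\succeq0$ with*
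$$\mathbb E[t_M(V)VV^\top]\succeq\gamma'M,\qquad \mathbb E[1-t_M(V)]\le\gamma'd.$$

**Proof.** For $\eta>0$, consider the function
$$\gamma'\log\det M+\eta\operatorname{tr}M^{-1}+\mathbb E\log(1+V^\top M^{-1}V).$$
It tends to infinity when an eigenvalue of $M$ tends to zero or infinity, so it has a minimizer $M_\eta\succ0$. Differentiation in $M^{-1}$ gives
$$\gamma'M_\eta=\mathbb E[t_{M_\eta}(V)VV^\top]+\eta I.$$
Multiplying by $M_\eta^{-1}$ and taking traces gives $\mathbb E[1-t_{M_\eta}(V)]\le\gamma'd$. The same equation shows that $M_\eta$ stays bounded as $\eta\to0$. Along a subsequence, $M_\eta\to M$ and $t_{M_\eta}\to\tau$ on the support of $V$. Upper semicontinuity gives $\tau\le t_M$, and both claims follow. □

The condition $\tau\le t_M(v)$ is a linear matrix inequality in $(\tau,M)$. Finding $M$ is thus a semidefinite feasibility problem.

We give one construction for each entry of the minimum in Lemma 4.2, and use the cheaper one.

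**First construction.** Draw $O(\gamma^{-1}(d\log(1/\gamma)+\log(1/\beta)))$ points, and denote the empirical mean by $\widehat{\mathbb E}$. Apply Lemma A.1 to the empirical distribution with $\gamma'=4\gamma$, and take $\mathcal I=\emptyset$.

Consider the sets $\{v:a_1(v)^2+a_2(v)^2>a_3(v)^2+a_4(v)^2\}$ with affine $a_1,\dots,a_4$. A class defined by one polynomial inequality of bounded degree in $k$ parameters has VC dimension $O(k)$ (Goldberg and Jerrum 1995). This class therefore has VC dimension $O(d)$.

For a class of VC dimension $D$, Li et al. (2001) show that $O(\gamma^{-1}(D\log(1/\gamma)+\log(1/\beta)))$ samples give, with probability at least $1-\beta$,
$$\widehat{\mathbb E}f\le2\,\mathbb Ef+\gamma,\qquad \mathbb Ef\le2\,\widehat{\mathbb E}f+\gamma\tag{15}$$
for all its indicators $f$ simultaneously. These inequalities pass to mixtures of the indicators.

Let $b_1,b_2$ be vector-valued affine maps with no common zero, and let $G_1,G_2$ be independent standard Gaussian matrices with two rows. The variables $\|G_ib_i(v)\|^2$ are independent exponentials with means $2\|b_i(v)\|^2$. Hence
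$$\frac{\|b_1(v)\|^2}{\|b_1(v)\|^2+\|b_2(v)\|^2}=\Pr\big(\|G_1b_1(v)\|^2>\|G_2b_2(v)\|^2\big),$$
so every such ratio is a mixture of the indicators.

For $M\succ0$ and $y\ne0$, both $1-t_M(v)$ and $t_M(v)(y^\top v)^2/(y^\top My)$ are ratios of this form. For the second function, this follows from $yy^\top/(y^\top My)\preceq M^{-1}$. Since $t_{M+\eta I}\downarrow t_M$ as $\eta\downarrow0$, inequalities (15) also hold for these functions when $M$ is singular, provided $y^\top My>0$ for the second.

For the computed $M$ and every $y$ with $y^\top My>0$, we obtain
$$\frac{y^\top F(M)y}{y^\top My}\ge\frac{4\gamma-\gamma}2\ge\gamma.$$
Thus $F(M)\succeq\gamma M$. Also, $\int(1-t_M(V))\le8\gamma d+\gamma$. This proves (8).

**Second construction.** We use the following matrix Chernoff bound (Tropp 2012, Theorem 1.1). Let $X_1,\dots,X_{B'}$ be independent, identically distributed positive semidefinite $d\times d$ matrices with mean $\Sigma$ and $X_j\preceq\Sigma/\gamma$. Then their average lies between $\Sigma/2$ and $2\Sigma$, except with probability $2de^{-\gamma B'/8}$.

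Set
$$H:=\Big\lceil C\log\frac{Nd}{\gamma\beta}\Big\rceil,\qquad B':=\Big\lceil\frac8\gamma\log\frac{4d(H+1)}\beta\Big\rceil.$$
For a sufficiently large absolute constant $C$, we have $2^H\ge(NB'/(\gamma\beta))^2$. Draw independent batches $0,\dots,H$ of size $B'$. Let $\widehat{\mathbb E}_k$ be the mean over batch $k$, and let $\widehat F_k$ be the corresponding version of $F$. Let $\mathcal I$ be the set of cells hit by batch 0, and define
$$M_0:=\frac{\widehat{\mathbb E}_0[VV^\top]}{8\gamma},\qquad M_{k+1}:=\frac{\widehat F_{k+1}(M_k)}{8\gamma},\qquad M:=\frac{\sum_{k<H}2^kM_k}{2^H-1}.$$

Let $M^*$ be given by Lemma A.1 for the true distribution with $\gamma'=16\gamma$. By (7), the Chernoff bound applies to the matrices $t_{M^*}(V)VV^\top$. Conditionally on earlier batches, it also applies to $t_{M_k}(V)VV^\top+2\gamma M_k$. Except with probability $\beta$, we therefore have for all $k$
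$$\widehat F_k(M^*)\succeq8\gamma M^*,\qquad \widehat F_{k+1}(M_k)\preceq2F(M_k)+2\gamma M_k.$$

The first inequality, $t_{M^*}\le1$, and monotonicity give $M_k\succeq M^*$ by induction. Thus $M\succeq M^*$, which proves the second condition in (8).

The second inequality and the concavity of $F$ give
$$(2^H-1)M\preceq M_0+2\sum_{k<H}2^kM_{k+1}\preceq M_0+(2^H-1)\Big(\frac{F(M)}{2\gamma}+\frac M2\Big).$$
Consequently,
$$\gamma M\preceq F(M)+\frac{2\gamma M_0}{2^H-1}\preceq F(M)+2^{-H}\sum_{i\in\mathcal I}v_iv_i^\top.$$
The cells shorter than $\beta/(NB')$ have total length at most $\beta/B'$. Batch 0 misses all of them, except with probability $\beta$. On that event, $2^{-H}\le\gamma^2q_i^2$ for every $i\in\mathcal I$, and the first condition in (8) follows. The construction uses $(H+1)B'=O(\gamma^{-1}\log^2(Nd/(\gamma\beta)))$ points. □
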